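\documentclass[aps,twocolumn,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cE{\mathcal{E}}
\def\cH{\mathcal{H}}
\def\cK{\mathcal{K}}
\def\cL{\mathcal{L}}
\def\cM{\mathcal{M}}
\def\cN{\mathcal{N}}
\def\cR{\mathcal{R}}
\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}
\def\eq#1{Eq.~\eqref{eq:#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Quantum Markov Networks with Infinite-Dimensional Sites:\\
Commuting Hamiltonians and a Large-Scale Obstruction in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Brown and Poulin proved that positive quantum Markov networks of finite-dimensional particles on a triangle-free graph are exactly the Gibbs states of local commuting Hamiltonians. We extend this equivalence to separable Hilbert spaces and states of finite local entropy, provided that no infinite-dimensional particle lies on a four-cycle. When all particles are infinite dimensional, this proviso is also necessary. We then show that on the triangular lattice the equivalence can fail at every scale. For each range $r$ we construct a harmonic lattice, with 64 oscillators per site and nearest-neighbor couplings that depend on $r$, whose Gibbs states are exact Markov networks. Once the side of the lattice exceeds a constant times $r$, these states are not Gibbs states of commuting terms of diameter at most $r$, nor limits of such states, even after auxiliary systems are added. This answers the coarse-graining question of Brown and Poulin in two dimensions when oscillators are allowed. The planar question for finite-dimensional particles is not settled here.
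\end{abstract}

\maketitle

\section{Introduction}

A Markov network describes many random variables by means of a graph. Each variable occupies a vertex, and two groups of variables become independent once we fix the variables on a set that separates them \cite{Lau}. The theorem of Hammersley and Clifford \cite{HC} gives this statistical property a physical meaning: a positive distribution is a Markov network exactly when it is the Gibbs distribution of an interaction on the cliques of the graph. The size of the alphabet plays no role in that theorem, which holds for unbounded heights just as it does for Ising spins.

In a quantum Markov network, independence is expressed by the vanishing of the conditional mutual information. Leifer and Poulin showed that a positive network is the Gibbs state of a Hamiltonian on the cliques \cite{LP}. Poulin and Hastings showed that on a tree the terms can be chosen to commute \cite{PH}, and Brown and Poulin extended this to all triangle-free graphs \cite{BP}. Brown and Poulin also found a planar network with triangles whose terms do not commute. Their example becomes commuting when neighboring particles are merged. They therefore asked whether some Markov network has a large-scale obstruction to commutation, one that no local renormalization removes.

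Much of the later work concerns approximate Markov properties of general Gibbs states \cite{KB,CR,GM}. Among exact results, Kim, Lin, Ranard and Shi obtained commuting parent Hamiltonians for two-dimensional states that obey a strict area law \cite{KLRS}, and Lauritzen and Zwiernik studied Markov states with prescribed marginals on chordal graphs \cite{LZ}. These exact results, like those of Refs.~\cite{LP,PH,BP}, concern finite-dimensional particles. In infinite dimension, the closest result we know is the structure theorem of Jen\v{c}ov\'a and Petz for a chain of three systems \cite{JP}.

In this article we allow the particles to be infinite dimensional, as phonons, cavity modes and rotors are. The proof in Ref.~\cite{BP} does not carry over, for two reasons. It expands $\log\rho$ by partial traces, whereas $\log\rho$ is now unbounded and need not have any product vector in its domain. It also uses the fact that a nonzero commutator is never a multiple of the identity, which fails for position and momentum.

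We show that the first difficulty can be overcome, while the second changes the answer. The equivalence with commuting Gibbs states holds on every triangle-free graph whose four-cycles contain only finite-dimensional particles (Theorem~\ref{thm:main}). This contains the theorem of Brown and Poulin, and it needs no assumption on the domain of $\log\rho$. The equivalence fails as soon as two opposite corners of a four-cycle are infinite dimensional (Theorem~\ref{thm:square}).

We then construct the large-scale obstruction asked for in Ref.~\cite{BP}, in a lattice of oscillators (Theorem~\ref{thm:plane}). On a patch of side $L$ of the triangular lattice, with a fixed number of oscillators per site and couplings that grow with $L$, there is a Gaussian Markov network for which any commuting Hamiltonian needs a term of diameter proportional to $L$. The commuting terms are not assumed to be quadratic. Two is the lowest spatial dimension in which this can happen, since Theorem~\ref{thm:main} covers chains.

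Several of our tools come from earlier work. The positive result combines the modular theory used in Ref.~\cite{JP} with the interaction algebras of Bravyi and Vyalyi \cite{BV}. The couplings of the harmonic lattice are given by the matrix with which Parimala disproved a quadratic analogue of Serre's conjecture \cite{Par}. To rule out commuting terms we decompose a covariance matrix into local positive pieces, a test that resembles one used for latent causal structures \cite{Kela}. The use of polynomials that are not sums of squares to obstruct such decompositions on a lattice goes back to Rudin \cite{Rud}.

\section{Quantum Markov Networks}

\subsection{Quantum Markov chains}

We consider finitely many particles $v\in V$, each with a separable Hilbert space $\cH_v$ of dimension at least two. We write $\cH_X=\bigotimes_{v\in X}\cH_v$, and $\cB_X$ for the algebra of bounded operators supported on $X$. Algebras are von Neumann algebras, and a prime denotes the commutant. A density operator is {\em positive} if it has no kernel.

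When we speak of Markov chains and networks, we assume that each single-particle marginal has finite entropy. The conditional mutual information
\begin{equation}
I(A:C|B)=S(AB)+S(BC)-S(ABC)-S(B)
\end{equation}
is then well defined. For a positive state $\rho$ on $ABC$, it vanishes if and only if there is a countable decomposition
\begin{equation}
\cH_B=\bigoplus_n\cL_n\otimes\cR_n,\quad
\rho=\bigoplus_n p_n\,\rho_{A\cL_n}\otimes\rho_{\cR_nC}.
\label{eq:chain}
\end{equation}
Necessity is proved in Ref.~\cite{HJPW} in finite dimension and in Sec.~6 of Ref.~\cite{JP} in general. Sufficiency follows by computing the four entropies.

In place of $\log\rho$ we will work with the flow that it generates,
\begin{equation}
\sigma_t(O)=\rho^{it}O\rho^{-it}.
\end{equation}
An algebra $\cM$ is {\em invariant} if $\sigma_t(\cM)=\cM$ for all real $t$. Commutants and intersections of invariant algebras are invariant, and so is the algebra that several of them generate. An algebra is {\em atomic} if it is a direct sum of type I factors. The following fact is standard.

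\begin{lemma}
Let $\rho$ be a positive state on $\cH$ and $\cM$ an invariant algebra. Then $\cM$ is atomic. In the decomposition $\cH=\bigoplus_n\cL_n\otimes\cR_n$ in which $\cM$ consists of the operators acting on the $\cL_n$, we have $\rho=\bigoplus_np_n\,\rho_{\cL_n}\otimes\rho_{\cR_n}$.
\label{lemma:inv}
\end{lemma}

Indeed, by Takesaki's theorem \cite{Tak} an invariant algebra is the range of a normal conditional expectation that preserves $\rho$. By Tomiyama's theorem \cite{Tom}, the range of a normal conditional expectation on an atomic algebra is atomic. The flow permutes the minimal central projectors of $\cM$ and is continuous, so it fixes them. The expectation maps $\cM'$ into the center of $\cM$, so the state is a product in each block.

\subsection{Networks and commuting Hamiltonians}

Let $G=(V,E)$ be a graph. We write $u\sim v$ for adjacent vertices, and $\cN[u]$ for the set made of $u$ and its neighbors. The state $\rho$ is a {\em Markov network} on $G$ if $I(A:C|B)=0$ for all disjoint sets such that $B$ shields $A$ from $C$, that is, meets every path between them. By strong subadditivity, it is enough to check this when $A$, $B$ and $C$ partition $V$ \cite{BP}.

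\begin{definition}
A positive state $\rho$ is a commuting Gibbs state with terms on a family of sets $Z\subseteq V$ if
\begin{equation}
\rho^{it}=\prod_Ze^{ith_Z}\quad\text{for all real }t,
\label{eq:gibbs}
\end{equation}
where $h_Z$ is self-adjoint on $\cH_Z$ and the groups $e^{ish_Z}$, $e^{ith_{Z'}}$ commute. It is a local commuting Gibbs state if the sets $Z$ are cliques of $G$.
\end{definition}

In finite dimension this says that $\rho=\exp\sum_Zh_Z$ with commuting terms, the normalization and the temperature being absorbed in the $h_Z$.

Let $\cM_u$ be the algebra generated by all the $\sigma_t(\cB_u)$. It is invariant, and it records how far an operator on $u$ can spread.

\begin{lemma}
A positive state with finite single-particle entropies is a Markov network on $G$ if and only if $\cM_u\subseteq\cB_{\cN[u]}$ for every $u$. In that case $\cM_u$ and $\cM_w$ commute whenever $u$ and $w$ are distinct and not adjacent.
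\label{lemma:flow}
\end{lemma}

For a Markov network, the inclusion follows from \eq{chain} with $A=\{u\}$, $B$ the set of neighbors of $u$, and $C$ the rest. Conversely, assume the inclusions, and let $A,B,C$ be a partition in which $B$ shields $A$ from $C$. The algebras $\cM_u$ with $u\in A$ generate an invariant algebra that lies between $\cB_A$ and $\cB_{AB}$. It is therefore the tensor product of $\cB_A$ with a subalgebra of $\cB_B$, and Lemma~\ref{lemma:inv} gives \eq{chain}. Finally, if $w\notin\cN[u]$, the invariant algebra $\cM_u'$ contains $\cB_w$, so it contains $\cM_w$.

Under \eq{gibbs}, only the terms with $u\in Z$ contribute to $\sigma_t(O)$ for $O\in\cB_u$. Lemma~\ref{lemma:flow} thus shows that, on any graph, a local commuting Gibbs state with finite single-particle entropies is a Markov network.

We need one more notion, taken from Ref.~\cite{BV}. The {\em slices} of an operator $O$ at a vertex $v$ are the operators $(\mathrm{id}_v\otimes\varphi)(O)$ on $\cH_v$, where $\varphi$ is a normal linear functional on the other particles.

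\begin{lemma}
Let $O\in\cB_X$ and $\tilde O\in\cB_Y$ with $X\cap Y=\{v\}$. Then $O$ and $\tilde O$ commute if and only if all their slices at $v$ commute.
\label{lemma:slice}
\end{lemma}

To see this, apply to $[O,\tilde O]$ the product of a functional on $X-v$ and a functional on $Y-v$. The result is the commutator of the two slices, and an operator vanishes if it vanishes under all such products.

\section{The Hammersley-Clifford Theorem in infinite dimension}

Our point of departure is the following result.

\begin{theorem}[Brown and Poulin \cite{BP}]
Let $G$ be triangle-free and let all particles be finite dimensional. A positive state is a Markov network on $G$ if and only if it is a local commuting Gibbs state.
\label{thm:BP}
\end{theorem}

\subsection{Markov does not imply commutativity on a square}

We first show that the assumption on the dimensions cannot simply be deleted.

\begin{theorem}
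Let $G$ be triangle-free, and suppose that two opposite vertices of some four-cycle are infinite dimensional. Then there is a positive Markov network on $G$ that is not a local commuting Gibbs state.
\label{thm:square}
\end{theorem}

Number the cycle $1,2,3,4$, and regard the infinite-dimensional particles 2 and 4 as oscillators, with $[q_j,p_j]=i$. For $j=1,3$, choose a positive state $e^{-k_j}$ of finite entropy, and let $z_j$ be the projector on one of its eigenvectors. Take $\rho\propto e^{-H}$ with
\begin{align}
H=k_1+k_3&+\tfrac12\left[(q_2+z_1)^2+(p_2+z_3)^2\right]\nonumber\\
&+\tfrac12\left[(q_4+z_1)^2+(p_4-z_3)^2\right].
\end{align}
Put all other particles in a positive product state of finite entropy.

Particles 1 and 3 are classical in this state, and for each of their values particles 2 and 4 are in a product state. Hence $I(2:4|13)=0$. In the modes $q_\pm=(q_2\pm q_4)/\sqrt2$ and $p_\pm=(p_2\pm p_4)/\sqrt2$, the same Hamiltonian reads
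\begin{align}
H={}&k_1+\tfrac12\big[(q_++\sqrt2z_1)^2+p_+^2\big]\nonumber\\
&+k_3+\tfrac12\big[q_-^2+(p_-+\sqrt2z_3)^2\big].
\end{align}
Hence $\rho=\rho_{1+}\otimes\rho_{-3}$ on the cycle, and $I(1:3|24)=0$. A shielding partition of $G$ restricts to one of the cycle, so the state is a Markov network.

For $j=1,3$, let $O_j$ be the rank-one operator that takes an eigenvector of $k_j$ with $z_j=0$ to the one with $z_j=1$. In half a period, an oscillator is reflected through its equilibrium point, and two reflections compose to a translation. This gives, up to phases,
\begin{equation}
\sigma_\pi(O_1)=O_1e^{2i(p_2+p_4)},\quad
\sigma_\pi(O_3)=O_3e^{-2i(q_2-q_4)}.
\end{equation}
The slices $e^{2ip_2}$ and $e^{-2iq_2}$ at vertex 2 do not commute, because $e^{4i}\neq1$.

Suppose now that \eq{gibbs} held with terms on cliques. The only clique containing 1 and 2 is the edge between them, so the slices of $\sigma_\pi(O_1)$ at 2 would lie in the algebra generated by the slices of the $e^{ith_{12}}$. Those of $\sigma_\pi(O_3)$ would likewise be generated by the slices of the $e^{ith_{23}}$. These two algebras commute by Lemma~\ref{lemma:slice}. This contradiction proves Theorem~\ref{thm:square}.

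\subsection{When is commutativity recovered?}

In this example, a scalar commutator at vertex 2 is canceled by an opposite one at vertex 4. Such a cancellation needs a four-cycle through an infinite-dimensional particle. In the absence of such cycles, the equivalence survives.

\begin{theorem}
Let $G$ be a triangle-free graph in which no infinite-dimensional particle lies on a four-cycle. A positive state with finite single-particle entropies is a Markov network on $G$ if and only if it is a local commuting Gibbs state.
\label{thm:main}
\end{theorem}

Theorem~\ref{thm:BP} is the case with no infinite-dimensional particle. At the other extreme, when every particle is infinite dimensional, Theorems~\ref{thm:square} and \ref{thm:main} show that the equivalence holds on a triangle-free graph if and only if the graph has no four-cycle.

The ``if'' direction was noted after Lemma~\ref{lemma:flow}. For the other direction we will split off the edges that touch infinite-dimensional particles, and be left with a finite-dimensional problem. There we need a version of Theorem~\ref{thm:BP} that respects conserved labels. Its proof starts from the cumulant expansion of Ref.~\cite{BP}.

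\begin{lemma}
Let $K$ be a Hermitian operator on finite-dimensional spaces placed on a triangle-free graph. Suppose that $e^{itK}\cB_ue^{-itK}\subseteq\cB_{\cN[u]}$ for all $u$ and $t$. Then $K$ is a sum of commuting Hermitian terms on vertices and edges. The terms can be chosen to commute with every single-site projector that commutes with $K$.
\label{lemma:finite}
\end{lemma}

To prove the lemma, define $\cM_u$ by the flow of $K$. As in Lemma~\ref{lemma:flow}, these algebras commute for distinct non-adjacent vertices. Let $E_u$ be the normalized partial trace on $u$. It is an average of conjugations by unitaries $U\in\cB_u$, so it preserves $\cM_u$. Expand $K=\sum_XK_X$ in the cumulants
\begin{equation}
K_X=\prod_{u\in X}(1-E_u)\prod_{u\notin X}E_u\,K .
\end{equation}
The sum of the cumulants with $u\in X$ is $K-E_uK$. This is the average of $[K,U]U^\dagger$, so it lies in $\cM_u\subseteq\cB_{\cN[u]}$. Thus $K_X=0$ unless $X$ is a clique, and
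\begin{equation}
\sum_{v\sim u}K_{uv}\in\cM_u .
\label{eq:star}
\end{equation}

Let $L_u$ be the space of elements of $\cM_u$ of the form $\sum_{v\sim u}a_v$ with $a_v\in\cB_v$ traceless. Let $L_{u\to v}$ be the space of their components $a_v$. These spaces have three properties.

(i) If $u$ and $w$ are distinct neighbors of $v$, then $L_{u\to v}$ commutes with $L_{w\to v}$. Indeed $u$ and $w$ are not adjacent, so elements $\sum a_x\in L_u$ and $\sum b_x\in L_w$ commute. Hence $\sum_x[a_x,b_x]=0$, where $x$ runs over the common neighbors. The summands are traceless and act on different sites, so each vanishes.

(ii) The slices of $K_{uv}$ at $v$ lie in $L_{u\to v}$. To see this, multiply \eq{star} by an element of $\cB_u$ and apply $E_u$.

(iii) We have $[K_v,L_{u\to v}]\subseteq L_{u\to v}$. Indeed, for $\sum a_v\in L_u$, properties (i) and (ii) give
\begin{equation}
\Big[K,\sum_{v\sim u}a_v\Big]=\sum_{v\sim u}[K_v+K_{uv},a_v].
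\end{equation}
The left side lies in $\cM_u$. Applying $E_u$ removes $K_{uv}$ and shows that $\sum_v[K_v,a_v]\in L_u$.

Let $\cA_{u\to v}$ be the algebra generated by the slices of $K_{uv}$ at $v$ and their repeated commutators with $K_v$. By (i)--(iii), these algebras commute for different $u$. The derivation $[K_v,\cdot\,]$ preserves $\cA_{u\to v}$, so on this finite-dimensional algebra it equals $[g_{u\to v},\cdot\,]$ for some Hermitian $g_{u\to v}\in\cA_{u\to v}$. Set
\begin{equation}
h_{uv}=K_{uv}+g_{u\to v}+g_{v\to u},\quad
h_v=K_v-\sum_{u\sim v}g_{u\to v}.
\end{equation}
These terms add up to $K$, apart from a constant that can be absorbed in one of them. They commute, since $h_{uv}\in\cA_{v\to u}\otimes\cA_{u\to v}$ and $h_v$ commutes with every $\cA_{u\to v}$. A single-site projector that commutes with $K$ commutes with each cumulant, hence with the algebras $\cA_{u\to v}$ and with all the terms. This proves Lemma~\ref{lemma:finite}.

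We can now prove Theorem~\ref{thm:main}. Let $\rho$ be a positive Markov network. Let $V_0$ and $V_\infty$ be the sets of finite- and infinite-dimensional particles. Let $F$ be the set of edges with an endpoint in $V_\infty$. No edge of $F$ lies on a four-cycle.

{\em Step 1: invariant algebras.}
For $u\sim v$, let $\cS_{u\to v}\subseteq\cB_v$ be the algebra generated by the slices of $\cM_u$ at $v$. If $uv\in F$ and $w\neq u$ is a neighbor of $v$, then $\cN[u]\cap\cN[w]=\{v\}$. Lemmas~\ref{lemma:flow} and \ref{lemma:slice} then give
\begin{equation}
[\cS_{u\to v},\cS_{w\to v}]=0.
\label{eq:slices}
\end{equation}
Let $\cC_v$ be the commutant in $\cB_v$ of all the $\cS_{u\to v}$ with $uv\in F$. By \eq{slices}, it contains $\cS_{w\to v}$ when $wv\notin F$. For $uv\in F$, let $\cT_{u\to v}$ be the commutant in $\cB_v$ of $\cC_v$ and of all the $\cS_{w\to v}$ with $w\neq u$. It contains $\cS_{u\to v}$ and the center of $\cC_v$. We claim that the following algebras are invariant:
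\begin{gather}
\cC_v\quad(v\in V_\infty),\qquad
\cC_0=\bigotimes_{v\in V_0}\cC_v,\nonumber\\
\cE_e=\cT_{v\to u}\otimes\cT_{u\to v}\quad(e=uv\in F).
\label{eq:list}
\end{gather}

For $v\in V_\infty$, all edges at $v$ belong to $F$. Lemma~\ref{lemma:slice} then gives $\cC_v=\bigcap_{w\neq v}\cM_w'$, which is invariant.

For $v\in V_0$, the algebra $\cC_v$ commutes with $\cM_x$ for every $x\in V_\infty$, and so does $\sigma_t(\cC_v)$. The latter is therefore supported on $\cN[v]\cap V_0$. This set meets $\cN[x]$ in at most one vertex, because $x$ lies on no triangle and no four-cycle. By Lemma~\ref{lemma:slice}, $\sigma_t(\cC_v)$ commutes with every $\cS_{x\to y}$ with $x\in V_\infty$ and $y\in V_0$. Hence $\sigma_t(\cC_v)\subseteq\cC_0$, and $\cC_0$ is invariant.

For $e=uv\in F$, consider the operators that commute with all the $\cC_x$, $x\in V$, and with all the $\cM_w$, $w\notin e$. They form an invariant algebra supported on $e$. For $w\notin e$, the set $\cN[w]$ meets $e$ in at most one vertex. By Lemma~\ref{lemma:slice}, an operator on $e$ therefore commutes with $\cM_w$ exactly when it commutes with the slices of $\cM_w$ at that vertex. Since the commutant of a tensor product is the tensor product of the commutants, this invariant algebra is $\cE_e$.

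{\em Step 2: splitting of the particles.}
The algebras in \eq{list} are atomic by Lemma~\ref{lemma:inv}. So are their tensor factors, which are ranges of normal conditional expectations. Let $P_{v,a}$ be the minimal central projectors of $\cC_v$. We call $a$ a {\em label} of $v$.

Let $uv\in F$. An element of $\cT_{u\to v}$ that commutes with $\cS_{u\to v}$ lies in $\cC_v$, and hence in the center of $\cC_v$. On the range of $P_{v,a}$, it follows that $\cT_{u\to v}$ is a type I factor in which $\cS_{u\to v}$ has trivial relative commutant. The two algebras therefore coincide there. On this range, $\cC_v$ and the $\cS_{u\to v}$ with $uv\in F$ are thus commuting type I factors, and only scalars commute with all of them. This gives
\begin{equation}
\cH_v=\bigoplus_a\Big(\cK_{v,a}\otimes\bigotimes_{e\in F,\,e\ni v}\cK^e_{v,a}\Big),
\label{eq:split}
\end{equation}
where $\cC_v$ acts on the factors $\cK_{v,a}$, and $\cT_{u\to v}$ on the factors $\cK^{uv}_{v,a}$.

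Each $P_{v,a}$ is central in an invariant algebra, so it commutes with $\rho$. Thus $\rho$ is block diagonal in the labelings $\alpha=(\alpha_v)_{v\in V}$. In each block, the algebras of \eq{list} become tensor factors preserved by the flow. By Lemma~\ref{lemma:inv},
\begin{equation}
\rho=\bigoplus_\alpha p(\alpha)\,\rho_0^\alpha\otimes
\bigotimes_{v\in V_\infty}\rho_v^\alpha\otimes\bigotimes_{e\in F}\rho_e^\alpha ,
\label{eq:state}
\end{equation}
with $p(\alpha)>0$. The positive states $\rho_0^\alpha$, $\rho_v^\alpha$ and $\rho_e^\alpha$ live on blocks of $\cC_0$, $\cC_v$ and $\cE_e$. A positive state on a type I factor is determined by its flow, and here that flow is the restriction of $\sigma_t$ to the block. Hence these three states depend only on the labels in $V_0$, at $v$, and on $e$, respectively.

Taking logarithms block by block, the $\rho_v^\alpha$ and $\rho_e^\alpha$ define self-adjoint terms on the vertices of $V_\infty$ and the edges of $F$. These terms commute with each other, with $\cC_0$, and with all functions of the labels.

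{\em Step 3: the remainder.}
It remains to decompose the finite matrices $K(\alpha)=\log[p(\alpha)\rho_0^\alpha]$. Fix a reference label at every vertex. Let $\alpha^\circ$ be obtained from $\alpha$ by resetting the labels in $V_\infty$ to their reference values. Then
\begin{equation}
K(\alpha)=K(\alpha^\circ)+f(\alpha),\quad
f(\alpha)=\log\frac{p(\alpha)}{p(\alpha^\circ)}.
\label{eq:rest}
\end{equation}

Let $\alpha$ and $\alpha'$ agree away from a vertex $u$, where they have labels $a$ and $a'$. If $u\in V_0$, let $O$ be any operator from $\cK_{u,a}$ to $\cK_{u,a'}$. If $u\in V_\infty$, let $O$ be the scalar 1. We claim that
\begin{equation}
e^{itK(\alpha')}\,O\,e^{-itK(\alpha)}
\label{eq:reduced}
\end{equation}
acts only on factors in $\cN[u]$ and depends only on labels in $\cN[u]$.

To see this, choose a nonzero bounded operator $T$ between the remaining factors of the blocks $a$ and $a'$ in \eq{split}, so that $O\otimes T\in\cB_u$. By \eq{state}, the block of $\sigma_t(O\otimes T)$ from $\alpha$ to $\alpha'$ is the tensor product of \eqref{eq:reduced} with a nonzero operator $T_t$. The states attached to other vertices, and to edges not containing $u$, cancel in $T_t$. So $T_t$ involves only factors and labels in $\cN[u]$. The same is true of $\sigma_t(O\otimes T)$ by Lemma~\ref{lemma:flow}, and the claim follows.

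We use the claim twice. First, consider the direct sum of the $K(\alpha^\circ)$ over the labels in $V_0$, as an operator on $\bigotimes_{v\in V_0}(\bigoplus_a\cK_{v,a})$. By the claim, it satisfies the hypothesis of Lemma~\ref{lemma:finite} on the subgraph induced by $V_0$. It is therefore a sum of commuting vertex and edge terms that preserve the labels. Because they preserve the labels, these terms define commuting elements of $\cC_0$ with the same supports.

Second, differentiate \eqref{eq:reduced} at $t=0$. The operator $K(\alpha')O-OK(\alpha)$ then involves only factors and labels in $\cN[u]$. For $u\in V_\infty$ it equals $f(\alpha')-f(\alpha)$. For $u\in V_0$, subtracting the same operator for $\alpha^\circ$ leaves $[f(\alpha')-f(\alpha)]\,O$. In both cases, the change in $f$ caused by changing the label at $u$ depends only on the labels in $\cN[u]$. The classical argument \cite{Lau} now applies. Write $f=\sum_Xf_X$ with
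\begin{equation}
f_X(\alpha)=\sum_{Y\subseteq X}(-1)^{|X-Y|}f(\alpha^Y),
\end{equation}
where $\alpha^Y$ equals $\alpha$ on $Y$ and has the reference labels elsewhere. If $X$ contains two non-adjacent vertices, the summands cancel in groups of four. So $f$ is a sum of real functions of the labels on cliques.

These functions, the terms in $\cC_0$, and the terms of Step 2 all commute. By Eqs.~\eqref{eq:state} and \eqref{eq:rest}, the product of their unitary groups is $\rho^{it}$. This completes the proof of Theorem~\ref{thm:main}.

\subsection{Does coarse graining restore commutativity?}

The example of Theorem~\ref{thm:square}, like that of Ref.~\cite{BP}, becomes commuting when a few particles are merged. We now construct networks for which merging does not help. Let $\Delta_L$ be the patch of the triangular lattice with vertices $\{0,\ldots,L-1\}^2$ and edges along $\pm(1,0)$, $\pm(0,1)$ and $\pm(-1,1)$.

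\begin{theorem}
There is a constant $\kappa$ with the following property. For all integers $r\geq1$ and $L\geq\kappa r$, there is a positive definite quadratic Hamiltonian $H$ on $\Delta_L$, with 64 oscillators per vertex and with on-site and nearest-neighbor couplings of size $O(r^6)$, such that for every $\beta>0$:
\begin{enumerate}
\item The state $\rho\propto e^{-\beta H}$ is a positive Markov network on $\Delta_L$.
\item The state $\rho$ is not a commuting Gibbs state with terms of diameter at most $r$, nor a trace-norm limit of such states. The same holds for $\rho\otimes\tau$, where $\tau$ is any positive state of auxiliary particles placed on the vertices.
\end{enumerate}
\label{thm:plane}
\end{theorem}

The state $\tau$ may have arbitrary correlations. The theorem also covers local changes of basis, since conjugation by a unitary of range $\ell$ increases the diameter of a term by at most $2\ell$. Hence no renormalization that adds particles, applies local unitaries and merges sites, all within a fixed distance, can turn every Markov network of oscillators into a local commuting Gibbs state. Taking $r=\lfloor L/\kappa\rfloor$ gives a lower bound proportional to the diameter of the lattice.

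The construction starts from three polynomials in real variables,
\begin{gather}
a=4+y^2+x^2y^2,\qquad c=1+x^2y^4,\nonumber\\
b=xy+xy^3+i(y+x^2y^3).
\label{eq:abc}
\end{gather}
Expanding gives $ac-|b|^2=4$. Define
\begin{equation}
M=\frac12\begin{pmatrix}a&b\\ \bar b&c\end{pmatrix},\quad
\gamma=\begin{pmatrix}\mathrm{Re}\,M&-\mathrm{Im}\,M\\
\mathrm{Im}\,M&\mathrm{Re}\,M\end{pmatrix}.
\end{equation}
Up to normalization and choice of basis, $\gamma(x,y)$ is Parimala's matrix \cite{Par}. We verify here all the properties that we use. The matrix $M$ is positive definite with determinant one. Its real form $\gamma$ is therefore symmetric and positive definite, and the entries of both $\gamma$ and $\gamma^{-1}$ are polynomials of degree at most 2 in $x$ and at most 4 in $y$.

\begin{lemma}
There is no rectangular matrix $W(x,y)$ of complex polynomials with $W^\dagger W=\gamma$ on $\mathbb{R}^2$.
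\label{lemma:sos}
\end{lemma}

Suppose there were. The $4\times2$ isometry $D$ with blocks $I/\sqrt2$ and $-iI/\sqrt2$ satisfies $D^\dagger\gamma D=M$. The columns $f,g$ of $\sqrt2\,WD$ are then vector polynomials with $\|f\|^2=a$, $\|g\|^2=c$ and $\langle f,g\rangle=b$. If a monomial is a vertex of the Newton polygon of $f$, its square cannot cancel in $\|f\|^2$. The exponents of $f$ thus lie in half the Newton polygon of $a$, and similarly for $g$ and $c$. Hence
\begin{equation}
f=f_0+f_1y+f_2xy,\qquad g=g_0+g_1xy^2,
\end{equation}
and comparison with $a$ and $c$ shows that $f_1,f_2,g_0,g_1$ are unit vectors. The coefficients of $xy$ and $xy^3$ in $b$ give $\langle f_2,g_0\rangle=\langle f_1,g_1\rangle=1$, so $f_2=g_0$ and $f_1=g_1$. The coefficients of $y$ and $x^2y^3$ then give $\langle g_1,g_0\rangle=i$ and $\langle g_0,g_1\rangle=i$. These two numbers must be complex conjugates, so the lemma is proved.

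We turn $\gamma$ into a lattice model. Place four oscillators at each point of an $n\times n$ square grid. Let $A_n$ be the adjacency matrix of a path with $n$ vertices, and for $\lambda>0$ set
\begin{equation}
\Gamma=\gamma\big(\tfrac\lambda2A_n\otimes I,\ I\otimes\tfrac\lambda2A_n\big).
\label{eq:Gamma}
\end{equation}
The two arguments are commuting real symmetric matrices. Hence $\Gamma$ is real and positive definite, and $\Gamma^{-1}$ is obtained by the same substitution in $\gamma^{-1}$. Both matrices connect only points whose horizontal distance is at most 2 and whose vertical distance is at most 4. The Hamiltonian is
\begin{equation}
H=\tfrac12\left(q^T\Gamma q+p^T\Gamma^{-1}p\right).
\label{eq:H}
\end{equation}
In the canonical variables $\Gamma^{1/2}q$ and $\Gamma^{-1/2}p$, it describes independent oscillators of frequency one. Its Gibbs states are positive, and their marginals are Gaussian and have finite entropy. Its ground state $\Omega$ is unique and satisfies
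\begin{equation}
\langle\Omega,p_j\Omega\rangle=0,\qquad
\langle p_i\Omega,p_j\Omega\rangle=\tfrac12\Gamma_{ij}.
\label{eq:cov}
\end{equation}

To put the model on $\Delta_L$, assign to the vertex $(i,j)$ the brick of 16 points
\begin{equation}
(4i+2j,\,4j)+\{0,1,2,3\}^2,
\end{equation}
each point carrying four oscillators. Two points within horizontal distance 2 and vertical distance 4 belong to equal or adjacent vertices. The bricks cover the square $[2L,4L)\times[0,2L)$, on which we place \eq{H} with $n=2L$. On the remaining oscillators we extend $\Gamma$ by the identity.

We first prove the Markov property. Let $A,B,C$ partition $\Delta_L$, with $B$ shielding $A$ from $C$. Write $\Xi_X$ for the real span of the positions and momenta in $X$, with the symplectic form given by the commutator. The equations of motion are generated by the map
\begin{equation}
J:\quad q\mapsto\Gamma^{-1}p,\qquad p\mapsto-\Gamma q,
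\end{equation}
which satisfies $J^2=-1$. So the space $\Xi=\Xi_A+J\Xi_A$ is invariant under $J$, and it lies between $\Xi_A$ and $\Xi_{AB}$. The symplectic form is nondegenerate on $\Xi$, because $-i[\xi,J\xi]>0$ for $\xi\neq0$. The symplectic complement $\Xi^\perp$ is also invariant, and it lies between $\Xi_C$ and $\Xi_{BC}$.

It follows that $\Xi_B$ is the symplectic direct sum of $\Xi\cap\Xi_B$ and $\Xi^\perp\cap\Xi_B$. Correspondingly $\cH_B=\cL\otimes\cR$. Since the motion does not mix $\Xi$ with $\Xi^\perp$, the Hamiltonian is the sum of a term on $A\cL$ and a term on $\cR C$. The Gibbs state therefore has the form of \eq{chain}, with a single block. This proves the first part of the theorem, for every $\lambda$.

For the second part, we identify a property of correlations that commuting terms would enforce. Let $\Sigma_r$ be the cone of matrices, indexed by the oscillators, that are sums of positive semidefinite matrices each supported on a set of vertices of diameter at most $r$. This cone is closed, because there are finitely many such sets and each summand is bounded by the sum.

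\begin{lemma}
If $\rho\otimes\tau$ is a trace-norm limit of commuting Gibbs states with terms of diameter at most $r$, then $\Gamma\in\Sigma_r$.
\label{lemma:cone}
\end{lemma}

Let $\omega_k\to\omega=\rho\otimes\tau$ be such a sequence. Choose $\theta$ strictly between the two largest distinct eigenvalues of $\omega$. Let $Q_k$ and $Q$ be the spectral projectors of $\omega_k$ and $\omega$ on $[0,\theta]$. Then $Q_k\to Q$ in norm. The range of $1-Q$ is finite dimensional and consists of vectors $\Omega\otimes\phi$.

The eigenspaces of $\omega_k$ are finite dimensional and are preserved by its commuting terms. So there is an orthonormal basis $\psi_{k,m}$ of joint eigenvectors of these terms. Let $\psi_{k,0}$ belong to the largest eigenvalue of $\omega_k$, which exceeds $\theta$ for large $k$. Along a subsequence, $\psi_{k,0}$ converges to a unit vector $\psi=\Omega\otimes\phi$.

For each oscillator $j$, let $O_j$ be a bounded operator acting on it alone. If $\psi_{k,m}$ is in the range of $Q_k$, its eigenvalue differs from that of $\psi_{k,0}$. Some term $h_Z$ must then take different values on the two vectors. For $j$ outside $Z$, the vector $O_j\psi_{k,0}$ has the same value of $h_Z$ as $\psi_{k,0}$, so it is orthogonal to $\psi_{k,m}$. Thus the vector with components $\langle O_j\psi_{k,0},\psi_{k,m}\rangle$ is supported on $Z$. Summing over these $m$ shows that the matrix
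\begin{equation}
\langle O_i\psi_{k,0},Q_kO_j\psi_{k,0}\rangle
\end{equation}
lies in $\Sigma_r$. So does its limit $\langle O_i\psi,QO_j\psi\rangle$. Now take for $O_j$ a spectral truncation of $p_j$, and remove the truncation. By \eq{cov} we have $Qp_j\psi=p_j\psi$, and the matrix tends to $\Gamma/2$. This proves Lemma~\ref{lemma:cone}.

The last step shows that a local decomposition of $\Gamma$ would, in a continuum limit, contradict Lemma~\ref{lemma:sos}.

\begin{lemma}
There is a constant $\eta>0$ such that, whenever
\begin{equation}
1\leq R\leq\eta\lambda\leq\eta^2n,
\label{eq:scales}
\end{equation}
the matrix in \eq{Gamma} is not a finite sum $\sum_mv_mv_m^\dagger$ in which each $v_m$ is supported on grid points that differ by at most $R$ in each coordinate.
\label{lemma:scale}
\end{lemma}

Suppose instead that such parameters and sums exist for a sequence $\eta\to0$. Then $\lambda$ and $n$ tend to infinity. Below, $C$ denotes constants that do not depend on the member of the sequence.

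Identify the grid with $\{1,\ldots,n\}^2$. Fix a nonzero smooth real function $\chi$ supported in $(\frac14,\frac34)$. Let $w(j)$ be $\chi(j_1/n)\chi(j_2/n)$, normalized so that $\sum_jw(j)^2=1$. Write $v_m(j)\in\mathbb{C}^4$ for the part of $v_m$ at the point $j$, and pick a point $j^{(m)}$ in the support of $v_m$. Let $\Phi(k)$ be the matrix with rows
\begin{equation}
\Phi_m(k)=\sum_jw(j)\,e^{ik\cdot(j-j^{(m)})}\,v_m(j)^\dagger .
\end{equation}
It is a trigonometric polynomial of degree at most $R$ in each variable. For real $k$,
\begin{equation}
\Phi(k)^\dagger\Phi(k)=\sum_{j,j'}w(j)w(j')\,e^{ik\cdot(j'-j)}\,\Gamma_{jj'} .
\label{eq:window}
\end{equation}

The support of $w$ is far from the boundary. There the $4\times4$ blocks $\Gamma_{jj'}$ agree with those of the translation-invariant operator on $\mathbb{Z}^2$ whose Fourier symbol is $\gamma(\lambda\cos k_1,\lambda\cos k_2)$. Let $\nu$ be the probability measure on $[-\pi,\pi]$ with density proportional to $|\sum_l\chi(l/n)e^{-ils}|^2$. The second differences of $\chi(l/n)$ are $O(n^{-2})$, and $|s|\leq\frac\pi2|1-e^{is}|$. Parseval's identity therefore gives $\int s^4d\nu\leq Cn^{-4}$.

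Rescale by setting $W(x,y)=\Phi(x/\lambda-\pi/2,\,y/\lambda-\pi/2)$. In Fourier space, \eq{window} becomes
\begin{equation}
W^\dagger W=\mathbb{E}\,\gamma\Big(\lambda\sin\frac{x+\zeta_1}\lambda,\
\lambda\sin\frac{y+\zeta_2}\lambda\Big).
\end{equation}
Here $\zeta_1/\lambda$ and $\zeta_2/\lambda$ are independent with law $\nu$, so $\mathbb{E}\zeta_i^4\leq C\eta^4$. The two arguments of $\gamma$ are independent, are bounded by $|x|+|\zeta_1|$ and $|y|+|\zeta_2|$, and converge to $x$ and $y$ in $L^4$. As $\gamma$ has degree at most four in each variable, we obtain for all real $x,y$
\begin{gather}
W(x,y)^\dagger W(x,y)\to\gamma(x,y),\label{eq:limit}\\
\|W(x,y)\|\leq C(1+|x|)^2(1+|y|)^2.\label{eq:growth}
\end{gather}

The function $W$ is entire, of exponential type at most $R/\lambda\leq\eta$ in each variable. Multiply it by
\begin{equation}
\Big(\frac{\sin\eta x}{\eta x}\Big)^2\Big(\frac{\sin\eta y}{\eta y}\Big)^2.
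\label{eq:sinc}
\end{equation}
The product has type at most $3\eta$, and by \eq{growth} it is bounded by $C\eta^{-4}$ on $\mathbb{R}^2$. Apply the Phragm\'en-Lindel\"of theorem, in each variable in turn, to its matrix elements between unit vectors. This bounds the product by $C\eta^{-4}e^{3\eta(|\mathrm{Im}\,x|+|\mathrm{Im}\,y|)}$ on $\mathbb{C}^2$. On the polydisc $|x|,|y|\leq1/\eta$, the factor \eqref{eq:sinc} is bounded away from zero, so $\|W\|\leq C\eta^{-4}$ there. By Cauchy's estimate, the coefficient of $x^ly^{l'}$ in $W$ has norm at most $C\eta^{l+l'-4}$.

Consequently $W$ differs by $O(\eta)$, on every bounded set, from its Taylor polynomial of total degree four. By \eq{growth}, this polynomial stays bounded on $[0,1]^2$, so its 15 coefficients stay bounded. They have 60 columns in all, and after an isometry we may take these columns in $\mathbb{C}^{60}$. Along a subsequence the coefficients converge. By \eq{limit}, the limiting polynomial $W_\infty$ satisfies $W_\infty^\dagger W_\infty=\gamma$. This contradicts Lemma~\ref{lemma:sos} and proves Lemma~\ref{lemma:scale}.

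To finish, take $\eta$ from Lemma~\ref{lemma:scale} and set
\begin{equation}
R=4r+3,\qquad\lambda=R/\eta,\qquad\kappa=4/\eta^2 .
\end{equation}
Then \eq{scales} holds for $n=2L\geq2\kappa r$, and the couplings are $O(\lambda^6)=O(r^6)$. Adjacent bricks are shifted by at most 4 in each coordinate. The points in a set of vertices of diameter at most $r$ therefore differ by at most $R$ in each coordinate. If $\Gamma$ belonged to $\Sigma_r$, we could restrict its summands to the square grid and diagonalize them, and obtain a sum forbidden by Lemma~\ref{lemma:scale}. Thus $\Gamma\notin\Sigma_r$, and Lemma~\ref{lemma:cone}, with or without auxiliary particles, completes the proof of Theorem~\ref{thm:plane}.

\section{Conclusion and Discussion}

We have extended the equivalence between positive Markov networks and local commuting Gibbs states to infinite-dimensional particles of finite entropy, on triangle-free graphs where such particles avoid the four-cycles. Our three theorems can be read on the three regular planar lattices, with oscillators at every site. On the honeycomb lattice the equivalence holds. On the square lattice it fails, although it holds there for spins. On the triangular lattice it fails even if the commuting terms are allowed any fixed diameter.

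One case on triangle-free graphs is left open by Theorems~\ref{thm:square} and \ref{thm:main}. It is the case where some four-cycle contains an infinite-dimensional particle, but none contains two at opposite corners. We also do not know whether coarse graining always repairs the failure on the square lattice.

The couplings in Theorem~\ref{thm:plane} depend on $r$, and our test cannot avoid this. For fixed $\lambda$, the symbol of $\Gamma$ is a strictly positive matrix trigonometric polynomial, and every such polynomial is a sum of Hermitian squares of some finite degree \cite{Dri}. What the theorem shows is that the range of the commuting terms cannot be bounded in terms of the local structure of the graph and the number of oscillators per site.

The test also depends on the particles being bosons. For free fermions with a finite-range band projector $P$, the setting of Ref.~\cite{SHR}, the correlation matrix $P=\sum_jP|j\rangle\langle j|P$ is always a sum of local positive terms. For bosons, the Markov property follows from the locality of $\Gamma$ and $\Gamma^{-1}$, and this provides no such decomposition of bounded range. Truncating the oscillators need not preserve the exact Markov property, so our construction does not decide whether a large-scale obstruction exists in the plane for finite-dimensional particles.

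\end{document}
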